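\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{maintheorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\tO}{\tilde{O}}

\title{A Counting Proof of the Minimax Dynamic Regret\\
in Non-Stationary First-Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Fan, Yao, Zhang and Zhou determined, up to logarithmic factors, the
minimax dynamic regret in $T$ repeated first-price auctions. It is
$\sqrt{TV_T}$ when the opponents' highest bid has total variation $V_T$, and
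$L_T$ when that bid changes $L_T$ times. Their upper bounds use two restarted
expert algorithms and a meta algorithm, and their lower bounds use dynamic
programming. We give a short, self-contained proof of the whole result. Our
policy bids the opponents' previous highest bid plus a margin, capped at the
private value, and raises the margin by $1/T$ whenever it turns out to be too
small. Counting these rounds shows that the regret is at most
$2+2\min\{\sqrt{2TV_T},L_T\}$ on every sequence. The policy is deterministic
and knows neither $V_T$ nor $L_T$. A one-round estimate gives a lower bound
that matches up to a constant factor, under either constraint or both.
\end{abstract}

\section{Introduction}

Online display advertising is now sold largely through first-price auctions.
An advertiser in such a market would like to bid exactly the highest competing
bid whenever the impression is worth that much. That bid is revealed only after
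the auction, and it moves over time. The \emph{dynamic regret} is the reward
that the advertiser loses by not knowing it in advance.

\citet{hu2025} showed that this loss is governed by the total variation $V_T$
and the number of switches $L_T$ of the highest competing bid. The minimax
rates are $\sqrt{TV_T}$ and $L_T$ up to logarithmic factors, and one policy
attains the better of the two without knowing either quantity.

Their proof discretizes the bids and treats them as experts. For $V_T$, it runs
the Prod forecaster \citep{cesa2007} on batches of adaptively chosen length,
and relates the static regret of each batch to its dynamic regret. For $L_T$,
it runs optimistic mirror descent \citep{chiang2012,rakhlin2013} under a
different restart rule. The meta algorithm of \citet{sani2014} then combines
the two policies. This leads to the question that we answer here:

\emph{Can one bidding rule, analyzed from first principles, give all of these
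guarantees at once?}

\subsection{Our Contributions}

\begin{itemize}
\item We prove the three upper bounds of \citet[Theorems 1--3]{hu2025} together,
with one telescoping sum and one arithmetic series (Theorem~\ref{thm:ub}). The
policy stores only the last competing bid and a counter. The proof uses no
result from online learning.

\item We prove their two lower bounds \citep[Theorems 4--5]{hu2025} together
(Theorem~\ref{thm:lb}). We keep their hard instance for a single batch and
replace the dynamic program by an estimate for a single round.

\item The resulting statements are stronger, as Table~\ref{tab:res} shows. The
logarithmic factors and the condition $V_T=\Omega(\ln T)$ disappear. The upper
bound holds surely, and it is tight when both constraints are imposed.
\end{itemize}

\begin{table}[ht]
\centering
\small
\caption{Dynamic regret under the constraints $V_T\le V$ and $L_T\le L$.}
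\label{tab:res}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Constraint & Bound & \citet{hu2025} & This paper\\
\midrule
Variation & upper & $\tO(\max\{\sqrt{TV},1\})$ & $2+2\sqrt{2TV}$\\
 & lower & $\sqrt{TV}/16$ for $36/T\le V\le T/4$ & $\sqrt{TV}/12$ for $V\le T/4$\\
Switches & upper & $\tO(L)$ & $2+2L$\\
 & lower & $L/8$ for $L\le T/3$ & $L/8$ for $L\le T-1$\\
Both & upper & $\tO(\min\{\sqrt{TV},L\})$ for $V=\Omega(\ln T)$
 & $2+2\min\{\sqrt{2TV},L\}$\\
 & lower & none stated & $(1+\min\{\sqrt{TV},L\})/16$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Key Challenges}

Repeating the opponents' last bid fails, because a slowly rising sequence then
beats the learner in every round \citep[Section 4.1.1]{hu2025}. The natural
repair is to add a margin $\gamma$. This costs about $T\gamma$ in overpayment
and leaves at most $V_T/\gamma$ rises that exceed the margin. The difficulty is
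the choice of $\gamma$. The variation bound calls for
$\gamma\approx\sqrt{V_T/T}$, the switching bound calls for
$\gamma=O(L_T/T)$, and both quantities are unknown.

We estimate neither of them. After the margin has failed $k$ times, we set it
to $k/T$. If it fails $K$ times in all, then the margins sum to at most $K$, so
it remains only to bound $K$. Each failure after the first requires a switch,
and these switches must be larger than $1/T,2/T,3/T,\dots$ in turn. The first
fact bounds $K$ in terms of $L_T$, and the second bounds it in terms of $V_T$.

\subsection{Paper Organization}

Section~\ref{sec:related} describes earlier work and the ideas that we take
from it. Section~\ref{sec:form} gives the model, the policy and the main
result. Sections~\ref{sec:ub} and~\ref{sec:lb} contain the complete proofs of
the upper and lower bounds, and Section~\ref{sec:conc} concludes.

\subsection{Notations}

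We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$, and $\ind(\cdot)$ is the
indicator of an event. The symbols $O$, $\Omega$ and $\Theta$ hide absolute
constants, and $\tO$ also hides logarithmic factors.

\section{Related Work}\label{sec:related}

\paragraph{First-price Auctions.}
Most work on learning to bid compares the learner with the best fixed policy;
see \citet{han2020}, \citet{balseiro2023} and \citet{han2025}. The dynamic
formulation studied here, its two regularity measures and its rates are due to
\citet{hu2025}. Bidding a prediction plus a margin appears in
\citet{zhang2022}, who study static regret with hints. Their margin is either
computed from a given error bound or selected from a grid by multiplicative
weights. \citet{hu2025} observe that the previous competing bid can serve as
the hint. By restarting the algorithm of \citet{zhang2022}, they obtain
$\tO(\sqrt{TV_T})$ in the special case of known $V_T$ and values equal to one.

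\paragraph{Learning in Non-stationary Environments.}
The use of variation budgets with restarts follows \citet{besbes2015}. For
convex losses with exact feedback, playing the previous optimum is a known way
to obtain small dynamic regret \citep{jadbabaie2015,yang2016}.

The arguments closest to ours concern posted prices for a buyer whose value
drifts, under the weaker feedback of a purchase or a rejection.
\citet{leme2021} price at the bottom of a confidence interval and double a
guess of the drift rate when they detect an inconsistency. For a known
variation budget $V$, \citet{feng2026} obtain regret $O((\sqrt{TV}+1)\log T)$
from binary search, restarts and a fixed margin. They charge each rejected
exploitation price to the variation needed to cross the margin. Thus the
trade-off between $T\gamma$ and $V/\gamma$ is known. What we add is the rule
$\gamma=k/T$ and its analysis, which adapt to $V_T$ and $L_T$ simultaneously.
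The lower bounds of these two papers are proved for binary feedback, so they do
not cover the present model.

The update itself also has precedents. It is the quantile tracker of
\citet{angelopoulos2023}, which builds on \citet{gibbs2021}, applied to the
increments of the competing bid with step size $1/T$ and target miscoverage
zero. Tuning a parameter by the learner's own past errors is the idea behind
the self-confident algorithms of \citet{auer2002}. We are not aware of an
earlier use of this update to prove the bounds below.

\section{Problem Formulation and Main Results}\label{sec:form}

\subsection{Problem Formulation}

We use the model of \citet{hu2025}. The horizon $T\ge2$ is known. In round $t$
the learner sees a private value $v_t\in[0,1]$, bids $b_t\in[0,1]$, and then
sees the opponents' highest bid $m_t\in[0,1]$. The reward is
\[
r_t=(v_t-b_t)\,\ind(b_t\ge m_t).
\]
A policy $\pi$ is \emph{admissible} if $b_t$ is a measurable function of
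$(v_s,m_s)_{s<t}$, of $v_t$, and of an independent random seed $U$. The largest
reward available in round $t$ is $(v_t-m_t)^+$, so the dynamic regret is
\[
\DR_T(\pi)=\sum_{t=1}^T\rho_t,\qquad\text{where}\quad
\rho_t=(v_t-m_t)^+-r_t\ \ge\ 0.
\]
The values are arbitrary. The regularity of the opponents' bids is measured by
\[
V_T=\sum_{t=2}^T|m_t-m_{t-1}|,\qquad
L_T=\sum_{t=2}^T\ind(m_t\ne m_{t-1}).
\]
For budgets $V\ge0$ and $L\in\{0,\dots,T-1\}$, the minimax dynamic regret is
\[
R^*(V,L)=\inf_{\pi}\ \sup_{(v_t,m_t)_{t=1}^T:\ V_T\le V,\ L_T\le L}
\E[\DR_T(\pi)].
\]
The infimum is over admissible policies, which may depend on $V$ and $L$.
Setting $L=T-1$ removes the switching constraint, and setting $V=T$ removes
the variation constraint.

\subsection{The Miss-Counting Policy}

Algorithm~\ref{alg:mc} forms a target price $p_t$ and bids it unless it exceeds
the value. We call round $t$ a \emph{miss} if $m_t>p_t$. Whether a round is a
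miss does not depend on the values. The convention $m_0=0$ only initializes the
policy and does not enter $V_T$ or $L_T$.

\begin{algorithm}[ht]
\caption{The Miss-Counting Policy}\label{alg:mc}
\KwIn{Time horizon $T$}
$m_0\leftarrow0$, $k_0\leftarrow0$\;
\For{$t\leftarrow1$ \KwTo $T$}{
  $p_t\leftarrow m_{t-1}+k_{t-1}/T$\;
  Observe $v_t$ and bid $b_t\leftarrow\min\{v_t,p_t\}$\;
  Observe $m_t$ and set $k_t\leftarrow k_{t-1}+\ind(m_t>p_t)$\;
}
\end{algorithm}

\subsection{Main Results}

The following statement contains the main theorem of
\citet[Section 3.3]{hu2025}. Theorem~\ref{thm:ub} and Corollary~\ref{cor:lb}
prove it with the constants in Table~\ref{tab:res}.

\begin{maintheorem}
The minimax dynamic regret in online first-price auctions is
\begin{itemize}
\item $\Theta(1+\sqrt{TV})$ over sequences with $V_T\le V$, for $0\le V\le T/4$;
\item $\Theta(1+L)$ over sequences with $L_T\le L$, for $0\le L\le T-1$;
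\item $\Theta(1+\min\{\sqrt{TV},L\})$ over sequences that satisfy both
constraints, for $V\ge0$ and $0\le L\le T-1$.
\end{itemize}
Algorithm~\ref{alg:mc} attains all three rates without knowing $V$ or $L$.
\end{maintheorem}

\section{Dynamic Regret Upper Bounds}\label{sec:ub}

We prove the best-of-both-worlds bound directly. The bounds under a single
constraint are special cases of it.

\begin{theorem}\label{thm:ub}
On every sequence $(v_t,m_t)_{t=1}^T$, Algorithm~\ref{alg:mc} satisfies
\[
\DR_T\le 2+2\min\bigl\{\sqrt{2TV_T},\,L_T\bigr\}.
\]
\end{theorem}

\begin{proof}
Let $K=k_T$ be the number of misses.

\emph{The regret is at most $2K$.}
Suppose that $m_t\le p_t$. The learner either bids $p_t\le v_t$ and wins, or
bids $v_t<p_t$ and earns zero. Hence $r_t=(v_t-p_t)^+$, and so
$\rho_t\le p_t-m_t$. Suppose instead that $m_t>p_t$. Then the learner loses,
and $\rho_t\le1-m_t\le1+p_t-m_t$. Summing over the rounds gives
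\begin{equation}\label{eq:sum}
\DR_T\le K+\sum_{t=1}^T(p_t-m_t)
=K+(m_0-m_T)+\sum_{t=1}^T\frac{k_{t-1}}{T}\le 2K.
\end{equation}

\emph{There are few misses.}
We may assume that $K\ge1$. For $2\le j\le K$, the $j$th miss occurs in a round
$t\ge2$ with $m_t-m_{t-1}>(j-1)/T$. These rounds are distinct, so
\begin{equation}\label{eq:count}
L_T\ge K-1
\qquad\text{and}\qquad
V_T\ge\sum_{j=2}^K\frac{j-1}{T}\ge\frac{(K-1)^2}{2T}.
\end{equation}
Thus $K\le1+\min\{\sqrt{2TV_T},L_T\}$, and \eqref{eq:sum} gives the theorem.
\end{proof}

Because the policy is deterministic and the bound holds on every sequence, it
also holds against opponents who react to the learner's bids. The next two
remarks are not needed for the main result.

\begin{remark}[Unknown horizon]
Use the margin $k_{t-1}/t$ in place of $k_{t-1}/T$. Then \eqref{eq:count} still
holds, since $(j-1)/t\ge(j-1)/T$. The margins in \eqref{eq:sum} now sum to at
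most $K\sum_{t=2}^T1/t\le K\ln T$. This policy has no input, and its regret is
at most $(1+\ln T)(1+\min\{\sqrt{2TV_T},L_T\})$ for every $T$.
\end{remark}

\begin{remark}[Several discontinuities]
\citet[Section 7]{hu2025} ask about more general one-sided Lipschitz rewards.
Let $f_t:[0,1]\to[0,1]$ satisfy $f_t(b)-f_t(b')\le b'-b$ for $b\le b'$, and
suppose that $f_t$ has a maximizer $m_t$ that is revealed after round $t$. Play
$\min\{1,p_t\}$. The regret of a round is at most $p_t-m_t$ if it is not a
miss, and at most $1\le2+p_t-m_t$ if it is. The total is therefore at most
$3K\le3+3\min\{\sqrt{2TV_T},L_T\}$, where $V_T$ and $L_T$ refer to the
maximizers. The number of discontinuities plays no role.
\end{remark}

\section{Dynamic Regret Lower Bounds}\label{sec:lb}

\subsection{A Single Batch}

The following instance and bound are those of \citet[Lemma 2]{hu2025}, who
obtain the bound by dynamic programming. We only need the fact that, up to and
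including the jump, no bid earns more than $1-\delta$ in expectation.

\begin{lemma}\label{lem:batch}
Let $H\ge2$ be an integer, let $\delta=1/H$, and let $\tau$ be uniform on $[H]$.
In the $H$-round auction with $v_t=1$ and $m_t=\delta\,\ind(t\ge\tau)$, every
admissible policy has expected dynamic regret at least $(H-1)/(2H)\ge1/4$.
\end{lemma}

\begin{proof}
Fix the seed $U$ and condition on $\tau\ge t$. All earlier competing bids are
zero, so $b_t$ is a fixed number. Moreover, $\tau=t$ with probability
$1/(H-t+1)\ge\delta$. A bid $b_t\ge\delta$ earns at most $1-\delta$. A bid
$b_t<\delta$ earns at most $1$ and loses with probability at least $\delta$. In
both cases $\E[r_t\mid\tau\ge t]\le1-\delta$, so
\[
\E\Bigl[\sum_{t\le\tau}r_t\Bigr]
\le(1-\delta)\sum_{t=1}^H\mathbb{P}(\tau\ge t)=(1-\delta)\,\E[\tau].
\]
The benchmark earns $\tau-\delta$ in these rounds, and the later rounds have
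nonnegative regret. The expected regret is therefore at least
$\delta(\E[\tau]-1)=(H-1)/(2H)$.
\end{proof}

\subsection{Minimax Lower Bound under Both Constraints}

Independent copies of this batch handle the two constraints together.

\begin{theorem}\label{thm:lb}
Let $V\ge0$ and $L\in\{0,\dots,T-1\}$. Put $x=\min\{\sqrt{TV},L\}$ and
$n=\max\{1,\lfloor(x+1)/2\rfloor\}$. Then $R^*(V,L)\ge n/4$.
\end{theorem}

\begin{proof}
Take $v_t\equiv1$. It suffices to give a random sequence $(m_t)$, independent
of $U$, that always satisfies both constraints and on which every policy has
expected regret at least $n/4$.

If $x<1$, then $n=1$. Take $m_t\equiv0$ or $m_t\equiv1/2$ with equal
probability. In the first round the benchmark earns $3/4$ in expectation, and
every bid earns at most $1/2$ in expectation.

If $x\ge1$, then $2n-1\le x\le T-1$, so $H=\lfloor T/n\rfloor\ge2$. Concatenate
$n$ independent copies of the batch in Lemma~\ref{lem:batch}, and keep
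$m_t=1/H$ in the remaining rounds. The sequence rises at most once in each
batch and falls only between consecutive batches. Hence $L_T\le2n-1\le L$.
Each switch has size $1/H$, and $T\le nH+n-1\le(2n-1)H$, so
\[
V_T\le\frac{2n-1}{H}\le\frac{(2n-1)^2}{T}\le V.
\]
Conditionally on $U$ and the earlier batches, Lemma~\ref{lem:batch} applies to
each batch. The expected regret is therefore at least $n/4$.
\end{proof}

\begin{corollary}\label{cor:lb}
For all $V\ge0$ and $L\in\{0,\dots,T-1\}$, with $x=\min\{\sqrt{TV},L\}$,
\[
\frac{1+x}{16}\le R^*(V,L)\le3(1+x).
\]
Under the variation constraint alone, $R^*(V,T-1)\ge\sqrt{TV}/12$ for
$V\le T/4$. Under the switching constraint alone, $R^*(T,L)\ge L/8$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:ub} gives the upper bound. In Theorem~\ref{thm:lb} we have
$x<2n+1$. Hence $1+x\le4n$ and $x\le3n$, and also $x\le2n$ when $x$ is an
integer. Finally, the budgets $(V,T-1)$ with $V\le T/4$ give $x=\sqrt{TV}$, and
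the budgets $(T,L)$ give $x=L$.
\end{proof}

In particular, an additive constant in Theorem~\ref{thm:ub} is unavoidable,
since $R^*(0,0)\ge1/4$.

\section{Conclusion}\label{sec:conc}

A margin proportional to the number of past misses attains the minimax dynamic
regret under a variation constraint, a switching constraint, or both. This
gives an elementary proof of the theorem of \citet{hu2025} and removes its
logarithmic factors. Our results concern worst-case regret, and we have not
compared the policy with theirs empirically. The policy also needs to see $m_t$
after every round. It would be interesting to know whether a similar count can
adapt to unknown non-stationarity under winning-bid or binary feedback.

\end{document}
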